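\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dimH}{\dim_{\mathcal{H}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{On Spurious Local Minima of Neural Networks with\\
Locally Affine Activations: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Christof and Kowalczyk that an affine
segment in the activation functions of a deep neural network produces a
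continuum of spurious local minima in its training problem. Both cases of the
theorem are obtained in full generality, including the bounds on the Hausdorff
dimension. The original argument applies the universal approximation theorem
once for every hidden layer. Ours replaces this by one induction, whose step
consists of an integration in the bias and a differentiation in a weight, and
takes from approximation theory only the density of the polynomials. It also
shows that just the first hidden layer needs two neurons. An example
demonstrates that this remaining condition cannot be dropped.
\end{abstract}

\section{Introduction}\label{sec:1}

Whether the training problem of a neural network has spurious local minima,
i.e., local minima that are not global, is one of the basic questions about its
loss landscape. Kawaguchi \cite{Kawaguchi} gave a negative answer for deep linear
networks with squared loss. Yun, Sra, and Jadbabaie \cite{Yun} then showed that,
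for one hidden layer of ReLU-type neurons, the answer is positive for every finite
data set that no affine function fits. Extensions to deep networks and finite
data sets can be found in \cite{He} for piecewise affine activations and in
\cite{Christof,Ding} for activations with an affine segment. Christof and
Kowalczyk \cite[Theorems 3.1 and 3.2]{CK} treated arbitrary depths, compact
training sets, differentiable losses, and continuous nonpolynomial activations
with an affine segment, and they bounded the Hausdorff dimension of the set of
spurious minima from below. For related later work, see
\cite[Proposition 3.11]{JR} on lowering the risk by adding a neuron and
\cite[section 3]{DJR} on the suboptimality of networks with a constant output.

The aim of this note is to prove the two theorems of \cite{CK} by a shorter and
more elementary argument. Their difficult part is to show that the network can
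beat the best affine (or constant) approximation of the target. In \cite{CK},
this is deduced from the fact that the set of network functions has no supporting
half-space. That fact is proved by removing one hidden layer after another with
the universal approximation theorem for nonpolynomial activations
\cite{LLPS,Pinkus}. The classical proof of the latter, in turn, reduces to one
variable by means of ridge functions, mollifies the activation, and shows that
the mollified functions have nonvanishing derivatives of every order. (An
algebraic proof is given in \cite{Chong}.)

We avoid all of these steps by using the affine segment a second time. So far it
has served to construct the local minima, but it also gives a direct reason why
they are spurious. Because of the segment, the network can add to the best affine
(or constant) approximation any multiple of $\rho(a^\top x+c)$, where $\rho\neq0$
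is a fixed continuous function that \emph{vanishes near the origin}. For small
$a$, such a function satisfies
\begin{equation}\label{eq:idea}
 x_k\,\rho(a^\top x+c)
 =\frac{\partial}{\partial a_k}\int_0^c\rho(a^\top x+t)\dd t
\end{equation}
on the training set. A measure that annihilates all of these ridge functions
therefore also annihilates their products with polynomials, and the choice $a=0$
shows that it is zero. In particular, the nonzero derivative of the loss cannot
annihilate them all, and one of them is, up to sign, a descent direction.

Several ingredients are taken from earlier work. Creating local minima by keeping
all neurons in their affine regime is an established device
\cite{Christof,Ding,He,Yun}. The first-order test for spuriousness and the
dimension count by elimination of parameters follow \cite{CK}. Arguing with an
annihilating measure goes back to Cybenko \cite{Cybenko}, and generating
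monomials by differentiation in the weights is the mechanism of
\cite{LLPS,Pinkus}. What we add, and have not seen elsewhere, is the reduction of
both cases to a single function $\rho$ that vanishes near zero, together with the
induction based on \eqref{eq:idea}. This induction returns to the same $\rho$
after every step, so that no smoothing and no higher derivatives are needed.

The note is organized as follows. Section~\ref{sec:2} fixes the setting.
Section~\ref{sec:3} states the theorems and compares their hypotheses with those
of \cite{CK}. Section~\ref{sec:4} contains the complete proof.
Section~\ref{sec:5}, on which the proof does not depend, explains why a density
statement cannot be avoided and shows that our condition on the width is sharp.

\section{Notation and standing assumptions}\label{sec:2}

Let $K\subset\R^d$ be nonempty and compact, and let $C(K)$ carry the maximum norm
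$\|\cdot\|$. Its dual space is identified with the finite signed Borel measures
on $K$. We write $\Aff\cong\R^{d+1}$ for the space of affine functions
$\ell(x)=a^\top x+c$ on $\R^d$ and do not indicate restrictions to $K$.

We fix a depth $L\geq1$, widths $w_1,\dots,w_L\geq1$, and continuous activation
functions $\sigma_1,\dots,\sigma_L\colon\R\to\R$, and we set $w_0=d$ and
$w_{L+1}=1$. A parameter $\alpha=\{(A_i,b_i)\}_{i=1}^{L+1}$ consists of weights
$A_i\in\R^{w_i\times w_{i-1}}$ and biases $b_i\in\R^{w_i}$. The parameters form
the Euclidean space $D\cong\R^m$, where $m=\sum_{i=1}^{L+1}w_i(w_{i-1}+1)$.
Given an input $x$, the network computes
\begin{equation}\label{eq:net}
 h_0=x,\qquad u_i=A_ih_{i-1}+b_i\quad(1\leq i\leq L+1),\qquad
 h_i=\sigma_i(u_i)\quad(1\leq i\leq L),
\end{equation}
with $\sigma_i$ applied to each entry. The preactivations $u_i=u_i(\alpha,x)$ are
jointly continuous, and the output defines
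$\Psi(\alpha):=u_{L+1}(\alpha,\cdot)\in C(K)$. For a loss
$\LL\colon C(K)\times C(K)\to\R$ and a target $y_T\in C(K)$, we abbreviate
$J:=\LL(\cdot,y_T)$ and consider the problem
\begin{equation}\label{eq:P}\tag{P}
 \text{Minimize}\quad J(\Psi(\alpha))\quad\text{over}\quad\alpha\in D.
\end{equation}
A measure $\mu$ is the G\^ateaux derivative of $J$ at $z\in C(K)$ if
\[
 \lim_{s\to0^+}\frac{J(z+sv)-J(z)}{s}=\int_Kv\dd\mu
 \qquad\text{for all }v\in C(K).
\]

Apart from calculus under the integral sign, we use two textbook facts. The
polynomials are dense in $C(K)$ (Weierstrass). The Hausdorff dimension $\dimH$
does not increase under Lipschitz maps and equals $n$ for nonempty open subsets
of $\R^n$.

\section{Main results on spurious local minima}\label{sec:3}

As in \cite{CK}, there is one statement for segments with nonzero slope and one
for constant segments. Both refer to the setting of section~\ref{sec:2}.

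\begin{theorem}[case I: nonconstant affine segments]\label{th:I}
Suppose that:
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item $w_1\geq2$, and $\sigma_1$ is not affine on all of $\R$.
\item Every $\sigma_i$ is affine and nonconstant on some nonempty open interval.
\item $\bar z\in\Aff$ minimizes $J$ over $\Aff$, and $J$ has a nonzero G\^ateaux
derivative at $\bar z$.
\end{enumerate}
Then \eqref{eq:P} has a set $E\subset D$ of spurious local minima with
$\dimH(E)\geq m-d-1$ and $\Psi(\alpha)=\bar z$ for all $\alpha\in E$.
\end{theorem}

\begin{theorem}[case II: a constant segment]\label{th:II}
Suppose that:
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item No $\sigma_i$ is constant on all of $\R$.
\item Some $\sigma_j$ is constant on a nonempty open interval.
\item The constant $\bar z$ minimizes $J$ over the constant functions, and $J$
has a nonzero G\^ateaux derivative at $\bar z$.
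\end{enumerate}
Then \eqref{eq:P} has a set $E\subset D$ of spurious local minima with
$\dimH(E)\geq m-1$ and $\Psi(\alpha)=\bar z$ for all $\alpha\in E$.
\end{theorem}

These statements contain \cite[Theorems 3.1 and 3.2]{CK}. There it is assumed
that the minimizer $\bar z$ exists, that $y_T$ is nonaffine (respectively,
nonconstant) on $K$, and that $J$ has a nonzero derivative at every
$v\neq y_T$. Then $\bar z\neq y_T$, and iii) follows. The conditions ii) are the
same as in \cite{CK}. The conditions i) are weaker, since \cite{CK} requires
every $\sigma_i$ to be nonpolynomial and, in case I, every hidden layer to have
width at least two. Finally, $\Psi(\alpha)=\bar z$ implies that the loss on $E$
is the least loss of an affine (respectively, constant) function, which is the
remaining assertion in \cite{CK}.

\section{Existence of descent directions and proofs of the theorems}\label{sec:4}

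All of the analysis is contained in the following lemma.

\begin{lemma}[descent along a ridge function]\label{lem:descent}
Let $\rho\in C(\R)$ vanish near $0$ but not identically, and let $J$ have a
G\^ateaux derivative $\mu\neq0$ at $\bar z\in C(K)$. Then
$J(\bar z+s\,\rho\circ\ell)<J(\bar z)$ for some $s\in\R$ and $\ell\in\Aff$.
\end{lemma}

\begin{proof}
If $\int_K\rho\circ\ell\dd\mu\neq0$ for some $\ell\in\Aff$, then any sufficiently
small $s\neq0$ of the opposite sign will do. Assume that all of these integrals
vanish. The function $R(t):=\int_0^t\rho(r)\dd r$ is zero near $0$, so there is
an open ball $B\subset\R^d$ around the origin with $R(a^\top x)=0$ for all
$a\in B$ and $x\in K$. We claim that every monomial $f$ satisfies
\begin{equation}\label{eq:moments}
 \int_Kf(x)\,\rho(a^\top x+c)\dd\mu(x)=0\qquad\text{for all }a\in B,\ c\in\R.
\end{equation}
For $f=1$, this holds by assumption. If it holds for $f$, then integrating the
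bias from $0$ to $c$ and using $R(a^\top x)=0$ gives
\[
 \int_Kf(x)\,R(a^\top x+c)\dd\mu(x)=0\qquad\text{for all }a\in B,\ c\in\R,
\]
and differentiating with respect to $a_k$ gives \eqref{eq:moments} for $x_kf$.
Both operations may be performed under the integral because $R\in C^1(\R)$, $K$
is compact, and $\mu$ is finite. This proves the claim. Now take $a=0$ and a $c$
with $\rho(c)\neq0$ in \eqref{eq:moments}. It follows that $\mu$ annihilates all
polynomials. Hence $\mu=0$, a contradiction.
\end{proof}

To keep constants out of the formulas, we normalize the activations.

\begin{lemma}[normalization]\label{lem:normal}
The conclusions of Theorems~\ref{th:I} and~\ref{th:II} are unaffected if each
$\sigma_i$ is replaced by
$\tilde\sigma_i(t):=(\sigma_i(c_i+\lambda_it)-\gamma_i)/\beta_i$, where
$c_i,\gamma_i\in\R$ and $\lambda_i,\beta_i\neq0$.
\end{lemma}

\begin{proof}
Let $\one$ denote a vector of ones, and set $\gamma_0=c_{L+1}=0$ and
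$\beta_0=\lambda_{L+1}=1$. The substitutions $u_i=c_i\one+\lambda_i\tilde u_i$
and $h_i=\gamma_i\one+\beta_i\tilde h_i$ fix the input and the output. They turn
\eqref{eq:net} into the network with activations $\tilde\sigma_i$ and parameters
\[
 \tilde A_i=\beta_{i-1}A_i/\lambda_i,\qquad
 \tilde b_i=(b_i+\gamma_{i-1}A_i\one-c_i\one)/\lambda_i.
\]
This change of parameters is an affine bijection of $D$ that preserves the
realized function. It thus preserves local minima, global minima, and Hausdorff
dimensions.
\end{proof}

For $\ell\in\Aff$ and $s,c\in\R$, let $\alpha[\ell,s,c]\in D$ be the parameter
that uses only the first neuron of each layer. More precisely, the first neuron
of layer one has preactivation $\ell$, we set $(A_i)_{11}=1$ for $2\leq i\leq L$,
$(A_{L+1})_{11}=s$, and $b_{L+1}=c$, and all other entries are zero. Then
\begin{equation}\label{eq:chain}
 \Psi(\alpha[\ell,s,c])=c+s\,\sigma_L\circ\dots\circ\sigma_1\circ\ell.
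\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:I}]
By Lemma~\ref{lem:normal}, we may assume that $\sigma_i(t)=t$ for $|t|<1$ and all
$i$. The function $\sigma_1$ is still not affine on $\R$.

\emph{Local minimality.} Since $K$ is compact, the set
\[
 U:=\{\alpha\in D\mid u_i(\alpha,x)\in(-1,1)^{w_i}
 \text{ for all }x\in K,\ 1\leq i\leq L\}
\]
is open. For $\alpha\in U$, all activations act as the identity, so
$\Psi(\alpha)$ is affine and $J(\Psi(\alpha))\geq J(\bar z)$. Every point of
$E:=\{\alpha\in U\mid\Psi(\alpha)=\bar z\}$ is therefore a local minimum.

\emph{Dimension.} Write $\alpha=(\ell,\alpha')\in\Aff\times\R^{m-d-1}$, where
$\ell$ is the preactivation of the first neuron of layer one. Multiplying out
\eqref{eq:net} with identity activations gives
\[
 \Psi(\alpha)=p(\alpha')\,\ell+q(\alpha')\qquad\text{for }\alpha\in U,
\]
with polynomial maps $p\colon\R^{m-d-1}\to\R$ and $q\colon\R^{m-d-1}\to\Aff$.
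Choose $\varepsilon>0$ with $\|\varepsilon\bar z\|<1$. The parameter
$(\varepsilon\bar z,\bar\alpha'):=\alpha[\varepsilon\bar z,1/\varepsilon,0]$ lies
in $U$ and has $p(\bar\alpha')=1/\varepsilon$ and $q(\bar\alpha')=0$. By
continuity, the point
\[
 \Bigl(\frac{\bar z-q(\alpha')}{p(\alpha')},\,\alpha'\Bigr)
\]
lies in $U$, and hence in $E$, for all $\alpha'$ near $\bar\alpha'$. So the
projection of $E$ to $\R^{m-d-1}$ has interior points, and
$\dimH(E)\geq m-d-1$.

\emph{Spuriousness.} The function $\rho(t):=\sigma_1(t)-t$ vanishes near $0$ but
not identically. Lemma~\ref{lem:descent} yields a function
$v=\bar z+s\,\rho\circ\ell$ with $J(v)<J(\bar z)$. For small $\delta>0$, we have
\[
 v=(\bar z-s\ell)+s\,\sigma_1\circ\ell
  =\delta^{-1}\sigma_1\circ\bigl(\delta(\bar z-s\ell)\bigr)+s\,\sigma_1\circ\ell
 \qquad\text{on }K,
\]
so $v$ is a linear combination of two neurons of layer one. If $L=1$, this means
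that $v\in\Psi(D)$. If $L>1$, choose $\eta>0$ with $\|\eta v\|<1$ and give the
first neuron of layer two the preactivation $\eta v$. With weights one, this
signal passes unchanged through the first neurons of layers $2,\dots,L$, and the
output weight $1/\eta$ restores $v$. Thus $v\in\Psi(D)$ in both cases, and no
point of $E$ is a global minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:II}]
Choose points $c_i$, with $c_j$ in the open interval on which $\sigma_j$ is
constant. Put $\gamma_i:=\sigma_i(c_i)$, and use i) to choose $\lambda_i$ such
that $\beta_i:=\sigma_i(c_i+\lambda_i)-\gamma_i\neq0$. By Lemma~\ref{lem:normal},
we may then assume that $\sigma_i(0)=0$ and $\sigma_i(1)=1$ for all $i$ and that
$\sigma_j=0$ on an open interval $I\ni0$.

\emph{Local minimality.} The set
$U:=\{\alpha\in D\mid u_j(\alpha,x)\in I^{w_j}\text{ for all }x\in K\}$ is open
and contains $\alpha=0$. For $\alpha\in U$, we have $h_j=0$ on $K$, so
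$\Psi(\alpha)$ is a constant function. Every point of
$E:=\{\alpha\in U\mid\Psi(\alpha)=\bar z\}$ is therefore a local minimum.

\emph{Dimension.} Every point of $U$ can be moved into $E$ by changing only
$b_{L+1}$. Under the projection that deletes this coordinate, $E$ and $U$ thus
have the same image. It is a nonempty open subset of $\R^{m-1}$, so
$\dimH(E)\geq m-1$.

\emph{Spuriousness.} Let $\rho:=\sigma_L\circ\dots\circ\sigma_1$. Then
$\rho(1)=1$. Moreover, $\rho$ vanishes near $0$, because $\sigma_j$ does and all
$\sigma_i$ are continuous and fix $0$. Lemma~\ref{lem:descent} yields $s$ and
$\ell$ with $J(\bar z+s\,\rho\circ\ell)<J(\bar z)$, and
$\bar z+s\,\rho\circ\ell=\Psi(\alpha[\ell,s,\bar z])$ by \eqref{eq:chain}. Hence
no point of $E$ is a global minimum.
\end{proof}

\section{Further consequences and sharpness of the width condition}\label{sec:5}

Lemma~\ref{lem:descent} is a density statement in dual form. Every proof of the
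two theorems has to establish or cite such a statement, because they imply the
following known special case of \cite{LLPS}. (The analogous observation for the
half-space theorem is made in \cite[section 4]{CK}.)

\begin{corollary}\label{cor:dense}
If $\sigma\in C(\R)$ is affine on a nonempty open interval but not on $\R$, then
$V:=\operatorname{span}\{\sigma\circ\ell\mid\ell\in\Aff\}$ is dense in $C(K)$.
\end{corollary}

\begin{proof}
Otherwise, the Hahn--Banach theorem gives a measure $\mu\neq0$ that annihilates
$V$. The space $V$ contains the constants and, if the segment has nonzero slope,
all of $\Aff$. Take $L=1$, $w_1=2$, $\sigma_1=\sigma$, and
$J(v)=\int_Kv\dd\mu$. Then Theorem~\ref{th:I} or Theorem~\ref{th:II} applies with
$\bar z=0$ and yields a spurious local minimum. This is impossible, since
$\Psi(D)\subset V$ and hence $J\circ\Psi=0$.
\end{proof}

Theorem~\ref{th:I} imposes no condition on $w_2,\dots,w_L$. The condition
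$w_1\geq2$, however, is needed no matter how wide the other layers are.

\begin{example}
Let $K\subset\R^2$ be the unit circle, parameterized by $x=(\cos t,\sin t)$, and
let
\[
 y_T(x)=x_1+x_1x_2=\cos t+\tfrac12\sin2t,\qquad
 J(v)=\int_0^{2\pi}(v-y_T)^2\dd t.
\]
The best affine approximation is $\bar z(x)=x_1$. It has $J(\bar z)=\pi/4$ and
satisfies condition iii) of Theorem~\ref{th:I}. If $w_1=1$, then every
$v\in\Psi(D)$ is a function of $a^\top x$ for some $a=(\cos\theta,\sin\theta)$
and is therefore even in $\tau:=t-\theta$. The odd part of $y_T$ with respect to
$\tau$ is $-\sin\theta\sin\tau+\frac12\cos2\theta\sin2\tau$. Since even and odd
functions are orthogonal,
\[
 J(v)\geq\pi\bigl(\sin^2\theta+\tfrac14\cos^22\theta\bigr)
 =\pi\bigl(\tfrac14+\sin^4\theta\bigr)\geq J(\bar z).
\]
Every parameter with loss $J(\bar z)$ is thus a global minimum, and the
conclusion of Theorem~\ref{th:I} fails.
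\end{example}

\begin{remark}
Our argument depends on the affine segment, which removes the boundary term
$R(a^\top x)$ in the proof of Lemma~\ref{lem:descent}. The half-space theorem of
\cite{CK} and the ill-posedness results derived from it in \cite[section 5]{CK}
also cover activations without such a segment. They are not reproved here.
\end{remark}

\end{document}
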